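# A two-thirds law for equilibrium responses in proximal network games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which functions of the opinions of $m$ fully stubborn leaders can be the equilibrium opinion of a follower in a network game with proximal quadratic coupling. The followers may have arbitrary closed convex costs and additional, unobserved topics. On a given network, a follower can produce every rule with a small enough Lipschitz constant if and only if a rank condition on the weights holds. We then prescribe a Lipschitz constant $\ell_j$ for each leader. The usual nonexpansiveness estimate only requires $\sum_j\ell_j\le1$, but the decisive quantity is $\sum_j\ell_j^{2/3}$. If it is below $1$, one network produces all such rules, for any number of observed topics. If it exceeds $3/\sqrt[3]{2}\approx2.38$, some such rule, on sufficiently many topics, is produced by no network. For two leaders with $1/2\le\ell_1/\ell_2\le2$, the threshold for one network to produce all such rules, for any number of topics, is exactly $1$.**

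## I. INTRODUCTION

*Motivation:* In the network games of Grammatico [1], each agent minimizes a private convex cost plus a quadratic penalty on its distance from a weighted average of its neighbors. The model covers opinion dynamics on several interdependent topics, with fully stubborn agents [1, §VIII-A]. Call these agents leaders and the others followers. At equilibrium, the opinion of a follower is a function of the opinions of the leaders. The network thus implements an aggregation rule, and we ask which rules can arise.

One restriction is immediate. Proximal mappings are nonexpansive, so the sensitivity of a follower to a leader is at most the influence of that leader under plain averaging. These influences sum to one. It is natural to expect no other restriction once the network, the costs and some unobserved topics can be chosen freely. We show that this expectation fails when there are several leaders.

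*Literature overview:* Convergence of proximal dynamics was proved in [1] for doubly stochastic weights with self loops, and in [2] for row-stochastic weights on strongly connected graphs with self loops. The dependence of the equilibrium on stubborn opinions is explicit in the linear models [3], [4], [5].

The closest results concern one input and a freely chosen architecture. Alexander [6] showed that every contraction of a finite point set can be carried out continuously in twice the dimension. Azagra, Le Gruyer and Mudarra [7] represented Lipschitz maps as partial gradients on a product space. Recently, Goujon [8] approximated arbitrary nonexpansive maps by chains of proximal mappings in a lifted space. Murari, Furuya and Schönlieb [9] obtained a related representation by a reflected proximal mapping.

In our terms, the construction in [8] shows that a long line of followers behind one leader attains the nonexpansiveness estimate in the limit. We know of no earlier result on a prescribed graph with feedback, or on the limits that appear with several leaders.

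*Paper contribution:* In all our results, the costs are closed and convex, and unobserved topics are allowed.

- For every network in which each follower is reached by a leader, we characterize by a rank condition the followers that can produce all rules with small Lipschitz constant (§III).
- We show that $\sum_j\ell_j^{2/3}$ decides, up to a factor $2.39$, whether all rules with sensitivities $\ell_1,\dots,\ell_m$, on any number of topics, can be produced (§IV-A).
- For one observed topic and equal sensitivities, we show that the threshold has order $m^{-3/2}$ rather than $m^{-1}$, even for nondecreasing rules (§IV-B).
- For two leaders whose sensitivities are within a factor $2$, we find the exact threshold for the existence of one network that produces all rules on any number of topics (§V).

Section VI collects the tools and Section VII the proofs. Sections VIII and IX discuss consequences and open questions.

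*Notation and basic definitions:* Norms are Euclidean, or Frobenius for matrices, unless indicated. The coordinate vectors are $e_1,e_2,\dots$, the all-ones vector is $\mathbf 1$, and $t_+:=\max\{t,0\}$. For two arguments $u,u'$, we write $\Delta x:=x(u')-x(u)$.

For a proper, lower semi-continuous, convex function $f$, the mapping $\operatorname{prox}_f(z):=\operatorname{argmin}_y f(y)+\frac12\|y-z\|^2$ is firmly nonexpansive [10]: if $x=\operatorname{prox}_f(z)$, then $\|\Delta x\|^2\le\langle\Delta x,\Delta z\rangle$.

The Gaussian width of a bounded map $X$ from a set $\mathcal C$ to a Euclidean space is $\operatorname{gw}(X):=\mathbb E\sup_{c\in\mathcal C}\langle g,X(c)\rangle$, where $g$ is a standard Gaussian vector.

## II. NETWORK GAMES WITH STUBBORN LEADERS

Agents $1,\dots,N$ are followers, and agent $N+j$ is leader $j$, for $j=1,\dots,m$. The network is a row-stochastic matrix

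$$P=[a_{i,h}]=\begin{bmatrix}Q&B\\0&I_m\end{bmatrix}.$$

Agent $i$ *listens to* agent $h$ if $a_{i,h}>0$. Agent $h$ is *upstream* of $i$ if a chain of such relations leads from $i$ to $h$. We write $b^i\in\mathbb R^m$ for row $i$ of $B$.

*Standing Assumption 1: Reachability.* Every follower has a leader upstream. □

Thus $Q$ has spectral radius less than $1$. Row $i$ of $(I-Q)^{-1}B$ is a probability vector $w^i$, the *influence vector* of follower $i$. With $w^{N+j}:=e_j$, we have $w^i=\sum_ha_{i,h}w^h$ for all $i$.

Opinions lie in $\mathbb R^d$. The first $n\le d$ coordinates are the observed topics, and $\Pi:\mathbb R^d\to\mathbb R^n$ extracts them. Given a profile $u=(u_1,\dots,u_m)\in(\mathbb R^n)^m$, leader $j$ holds the opinion $\bar x^{N+j}(u):=[u_j;0]$.

*Standing Assumption 2: Convex costs.* Each follower has a proper, lower semi-continuous, convex cost $f^i$ on $\mathbb R^d$. It includes the local constraints and does not depend on $u$. □

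A network equilibrium [1, Definition 1] is a solution of

$$\bar x^i(u)=\operatorname{prox}_{f^i}\Big(\sum_ha_{i,h}\,\bar x^h(u)\Big),\qquad i=1,\dots,N.\tag{1}$$

*Lemma 1: Maximum principle.* Let $\eta\ge0$, and let the real numbers $s_1,\dots,s_{N+m}$ satisfy $s_i\le\sum_ha_{i,h}s_h+\eta$ for all followers $i$. Then $s_i\le\sum_jw^i_js_{N+j}+\tau\eta$, where $\tau:=\|(I-Q)^{-1}\mathbf 1\|_\infty$. □

*Proof:* Multiply the inequalities by the nonnegative matrix $(I-Q)^{-1}$. ■

*Proposition 1: Equilibrium and influence bound.* For every $u$, the system (1) has a unique solution, and

$$\|\Delta\bar x^i\|\le\sum_jw^i_j\,\|\Delta u_j\|.\tag{2}$$

□

*Proof:* Consider two states of the followers. After one application of the right-hand side of (1), the vector of agentwise distances is at most $Q$ times its previous value. Since $Q^k\to0$, some iterate of this mapping is a contraction. For (2), apply Lemma 1 with $s_i=\|\Delta\bar x^i\|$. ■

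The same argument shows that the proximal dynamics of [1] converge to this solution. From now on, one follower $o$ is observed and is regarded as part of the network. We write $w:=w^o$.

*Definition 1: Rule and response.* A *rule on $n$ topics* is a map $T:(\mathbb R^n)^m\to\mathbb R^n$. It has *sensitivities* $\ell\in\mathbb R^m_{>0}$ if

$$\|T(u)-T(u')\|\le\varrho(u,u'):=\sum_j\ell_j\|u_j-u'_j\|\qquad\text{for all }u,u'.$$

It is a *response* of a network if there are $d\ge n$ and costs such that $\Pi\bar x^o(u)=T(u)$ for all $u$. □

*Definition 2: Universal network.* A network is *$\ell$-universal* if, for every $n$, every rule on $n$ topics with sensitivities $\ell$ is one of its responses. □

Applying (2) to the rules $u\mapsto\ell_ju_j$ shows that an $\ell$-universal network satisfies

$$\ell_j\le w_j\ \text{ for all }j,\qquad\text{hence}\qquad\sum_j\ell_j\le1.\tag{3}$$

*Remark 1: Compact constraints.* The local constraint sets in [1] are compact. On a bounded set of profiles, the equilibrium is bounded by (2), so confining the followers to a large ball does not change it. Our constructions therefore work with compact constraints on any bounded set of profiles. Each impossibility proof evaluates its rule at finitely many profiles only. □

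## III. UNIVERSALITY ON A GIVEN NETWORK

Let $\mathcal U$ be the set of followers other than $o$ that are upstream of $o$.

*Theorem 1: Rank condition.* A network is $\ell$-universal for some $\ell\in\mathbb R^m_{>0}$ if and only if

$$\operatorname{span}\{b^i\mid i\in\mathcal U\}=\mathbb R^m.\tag{4}$$

If (4) holds, then for small $\ell$ one can take $d=(2m+1)n$, with every cost except $f^o$ the indicator function of a subspace that does not depend on the rule.

If (4) fails, there is $c\in\mathbb R^m\setminus\{0\}$ such that every response satisfies

$$\langle T(u_1+c_1v,\dots,u_m+c_mv)-T(u),\,v\rangle\ge0\qquad\text{for all }u,v.\tag{5}$$

□

The weights that $o$ itself places on the leaders do not count in (4). To respond freely, a follower must learn the opinions of the leaders through other followers.

## IV. THE TWO-THIRDS LAW

We now let the network vary, and we define

$$D(\ell):=\sum_{j=1}^m\ell_j^{2/3}.$$

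### A. Any number of observed topics

*Theorem 2: Sufficiency.* If $D(\ell)<1$, then an $\ell$-universal network exists, and $d=(m+1)n$ topics suffice. □

The network in the proof stores the opinions of the leaders in orthogonal sets of topics before combining them. This looks wasteful, because orthogonal increments add in squares, whereas (2) allows them to add linearly. The next inequality shows that most of the loss is unavoidable.

*Proposition 2: Width inequality.* Let $T$ be a response, let $\mathcal C$ be a finite set, and let $u^1(c),\dots,u^K(c)$ be profiles for each $c\in\mathcal C$. Define

$$Y(c):=[T(u^1(c));\dots;T(u^K(c))],\qquad U_j(c):=[u_j^1(c);\dots;u_j^K(c)].$$

Then $\operatorname{gw}(Y)\le\sum_jw_j\operatorname{gw}(U_j)\le\max_j\operatorname{gw}(U_j)$. □

The outer inequality does not involve the network, and it is preserved by pointwise limits of rules.

*Theorem 3: Necessity up to an absolute constant.* If $D(\ell)>3/\sqrt[3]2$, then for some $n$ there is a rule on $n$ topics with sensitivities $\ell$ that is not a response of any network. It is not even a pointwise limit of responses of varying networks. □

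### B. One observed topic

*Theorem 4: Scalar opinions.* There is an absolute constant $C$ with the following property. Let $n=1$ and $\ell=\lambda\mathbf 1$.

(i) If $\lambda<m^{-3/2}$, then all rules with sensitivities $\ell$ are responses of one network.

(ii) If $\lambda>Cm^{-3/2}$, then some rule with sensitivities $\ell$, nondecreasing in every argument, is not a pointwise limit of responses of any networks. □

## V. THE EXACT THRESHOLD FOR TWO LEADERS

For two leaders, Theorem 3 adds nothing to (3). A finer argument shows that a universal network cannot do better than adding comparable increments in squares.

*Proposition 3: Pythagorean inequality.* Let $m=2$, and let the network be $\ell$-universal. Then, for all $\nu_1,\nu_2\in[\frac13,\frac23]$ with $\nu_1+\nu_2=1$,

$$\Big(\frac{\nu_1w_1}{\ell_1}\Big)^2+\Big(\frac{\nu_2w_2}{\ell_2}\Big)^2\ge1.\tag{6}$$

□

*Theorem 5: Exact threshold.* Let $m=2$ and $1/2\le\ell_1/\ell_2\le2$. An $\ell$-universal network exists if $\ell_1^{2/3}+\ell_2^{2/3}<1$, and none exists if $\ell_1^{2/3}+\ell_2^{2/3}>1$. □

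*Remark 2: Order of the quantifiers.* In Theorems 3 and 4, one rule defeats all networks. In Theorem 5, the rule and its number of topics are chosen after the network. The case of equality is not decided. □

## VI. CONVEX ANALYTIC AND PROBABILISTIC TOOLS

### A. Construction of costs

The first lemma is the standard convex interpolation criterion; see [11].

*Lemma 2: Interpolation.* Let the vectors $x(u),g(u)$ and the scalars $F(u)$ satisfy $F(u')-F(u)-\langle g(u),\Delta x\rangle\ge0$ for all $u,u'$. Then there is a proper, lower semi-continuous, convex $f$ with $\operatorname{prox}_f(x(u)+g(u))=x(u)$ for all $u$. □

*Proof:* Set $f(y):=\sup_u\{F(u)+\langle g(u),y-x(u)\rangle\}$. Then $f(x(u))=F(u)$ and $g(u)\in\partial f(x(u))$. ■

The next construction is Goujon's [8]. We verify it because we need it on a whole subspace.

*Lemma 3: Chain of proximal mappings.* Let $V,V'\subseteq\mathbb R^d$ be orthogonal subspaces, let $S:V\to V'$ be nonexpansive, and let $K\ge2$. Some composition of $K$ proximal mappings sends each $v\in V$ to $c_KS(v)$, where $c_K:=\cos^K(\pi/2K)$. □

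*Proof:* Let $\psi:=\pi/2K$ and $x_k:=\cos^k\psi\,\big(\cos(k\psi)v+\sin(k\psi)S(v)\big)$. Then $x_0=v$, $x_K=c_KS(v)$, and

$$g_k:=x_{k-1}-x_k=\cos^{k-1}\psi\,\sin\psi\,\big(\sin(k\psi)v-\cos(k\psi)S(v)\big).$$

Put $\beta_k:=\cos^{2k-1}\psi\,\sin\psi\,\sin(k\psi)\cos(k\psi)\ge0$ and $F_k:=\frac{\beta_k}2(\|v\|^2-\|S(v)\|^2)$. Then

$$\Delta F_k-\langle g_k,\Delta x_k\rangle=\tfrac{\beta_k}2\big(\|\Delta v\|^2-\|\Delta S\|^2\big)\ge0,$$

and Lemma 2 applies for $k=1,\dots,K$. ■

Note that $c_K\to1$ as $K\to\infty$.

### B. Gaussian comparison and sampling

We use three standard facts [12], [13]. Here $g_1,g_2,\dots$ are independent standard Gaussian variables.

**(G1)** *Sudakov–Fernique inequality.* If $\|Y(c)-Y(c')\|\le\|X(c)-X(c')\|$ for all $c,c'$, then $\operatorname{gw}(Y)\le\operatorname{gw}(X)$.

**(G2)** The number $\gamma_M:=\mathbb E\max_{s\le M}g_s$ satisfies $\gamma_M\sim\sqrt{2\log M}$ as $M\to\infty$, and $\gamma_M\ge c_0\sqrt{\log M}$ with an absolute $c_0>0$. Also, the largest square among $M\ge2$ centered Gaussian variables of variance at most $1$, independent or not, has mean $O(\log M)$.

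**(G3)** *Symmetrization.* For i.i.d. points $\theta_t$, independent of the $g_t$, and a countable, uniformly bounded class of functions $F$,

$$\mathbb E\sup_F\sum_{t=1}^S\big(F(\theta_t)-\mathbb EF(\theta_t)\big)\le\sqrt{2\pi}\;\mathbb E\sup_F\sum_{t=1}^Sg_tF(\theta_t).$$

The next proof follows the symmetrization method of Rudelson and Vershynin for the cut norm of a random submatrix [14].

*Lemma 4: Sampling.* Let $\mathbb T$ be a torus with uniform probability measure $\mu$. Let $\mathcal P\subset\mathbb R^J$ be a nonempty compact subset of the ball of radius $\rho$ about $0$, and let $\Phi:\mathbb T\to\mathbb R^{J\times J}$ be continuous. For probability measures $\alpha,\alpha'$ on $\mathbb T$, define

$$\operatorname{val}(\alpha,\alpha'):=\sup_{p,p'}\iint p(\theta)^\top\Phi(\theta-\theta')\,p'(\theta')\,d\alpha(\theta)\,d\alpha'(\theta'),$$

where $p,p':\mathbb T\to\mathcal P$ are Borel maps. Let $\mu_S,\mu'_S$ be the empirical measures of two independent uniform samples of size $S$. Then, for every decomposition $\Phi=\Phi'+\Phi''$,

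$$\mathbb E\operatorname{val}(\mu_S,\mu_S')\le\operatorname{val}(\mu,\mu)+2\sqrt{2\pi}\,\rho^2\Big(\frac{\|\Phi'\|_{L^2(\mu)}}{\sqrt S}+\|\Phi''\|_{L^1(\mu)}\Big).$$

□

*Proof:* Fix $\alpha$. Let $h_p(\theta'):=\int\Phi(\theta-\theta')^\top p(\theta)\,d\alpha(\theta)$, and let $F(h):=\max_{v\in\mathcal P}\langle h,v\rangle$, which is $\rho$-Lipschitz. Then $\operatorname{val}(\alpha,\alpha')=\sup_p\int F(h_p)\,d\alpha'$. The functions $h_p$ are continuous, so the supremum may be taken over a countable, uniformly dense subfamily.

Let $\mathbf g_t$ be independent standard Gaussian vectors in $\mathbb R^J$. By (G3) and then (G1),

$$\begin{aligned}
\mathbb E\operatorname{val}(\alpha,\mu'_S)-\operatorname{val}(\alpha,\mu)
&\le\frac{\sqrt{2\pi}\,\rho}{S}\,\mathbb E\sup_p\sum_t\langle\mathbf g_t,h_p(\theta'_t)\rangle\\
&\le\frac{\sqrt{2\pi}\,\rho^2}{S}\int\mathbb E\Big\|\sum_t\Phi(\theta-\theta_t')\,\mathbf g_t\Big\|\,d\alpha(\theta).
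\end{aligned}$$

For each $\theta$, the points $\theta-\theta'_t$ are uniform. Hence the last expectation is at most $\sqrt S\|\Phi'\|_{L^2}+S\|\Phi''\|_{L^1}$. Apply this bound with $\alpha=\mu_S$, conditionally on the first sample. Then apply it with the two variables exchanged and the fixed measure equal to $\mu$. ■

### C. A concavity property

*Lemma 5: Concavity.* Let $\nu_1,\nu_2\in[\frac13,\frac23]$ have sum $1$, and let $\kappa_1,\kappa_2\ge0$. For $z\in\mathbb R^2_{>0}$, put

$$G(z):=z_1^{\nu_1}z_2^{\nu_2},\qquad x(z):=G(z)\Big(\frac{\kappa_1}{z_1}+\frac{\kappa_2}{z_2}\Big).$$

Then $R_+:=G/(1+e^{-x})$ is concave. If $\kappa\ne0$, so is $R_-:=G/(1-e^{-x})$. □

*Proof:* If $\kappa=0$, then $R_+=G/2$ is concave. Otherwise, let $H:=(\sum_j\kappa_j/z_j)^{-1}$. Then $x=G/H$ and $R_\pm=Hf(x)$, with $f(x)=x/(1\pm e^{-x})$.

We differentiate along the line $z_j(1+\epsilon s_j)$ at $\epsilon=0$. Let $\bar s_\nu,V_\nu$ be the mean and variance of $s$ under the weights $\nu_j$. Let $\bar s_\pi,V_\pi$ be those under the weights $\pi_j:=H\kappa_j/z_j$. Then

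$$G'/G=\bar s_\nu,\qquad G''/G=-V_\nu,\qquad H'/H=\bar s_\pi,\qquad H''/H=-2V_\pi.$$

With $M:=(\bar s_\pi-\bar s_\nu)^2$, this gives

$$R_\pm''/H=x^2f''M-xf'V_\nu-2(f-xf')V_\pi.\tag{7}$$

The restriction on $\nu$ yields

$$M+V_\pi\le\max_j(s_j-\bar s_\nu)^2=\max\{\nu_1/\nu_2,\nu_2/\nu_1\}\,V_\nu\le2V_\nu.\tag{8}$$

*The function $R_-$.* With $t:=x/2$, we have $f=t+t\coth t$ and $f-xf'=t^2/\sinh^2t\ge0$. From $0\le t\coth t-1\le t^2/3$ and $\sinh^2t\ge t^2+t^4/3$, we get

$$0\le2xf''=\frac{2t(t\coth t-1)}{\sinh^2t}\le\frac{2t}{3+t^2}.$$

From $t\le\sinh t$, we get

$$f'=\frac12\Big(1+\coth t-\frac t{\sinh^2t}\Big)\ge\frac{1+\tanh(t/2)}2.$$

For $t\le1$, these bounds give $2xf''\le\frac12\le f'$. For $t\ge1$, they give $2xf''\le1/\sqrt3<0.7<f'$. By (7) and (8), $R_-''\le0$.

*The function $R_+$.* Let $\sigma:=1/(1+e^{-x})\ge\frac12$ and $h:=x/(1+e^x)$. Then

$$f'=\sigma(1+h),\qquad f-xf'=-x\sigma h,\qquad x^2f''=x\sigma h\,\big(2+x(1-2\sigma)\big)\le2x\sigma h.$$

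By (7) and (8), $R_+''/H\le x\sigma(3h-1)V_\nu$. This is nonpositive, because $1+e^x-3x\ge4-3\log3>0$. ■

## VII. MAIN PROOFS

### Proof of Theorem 1

*Necessity.* Suppose that (4) fails. Choose $c\ne0$ orthogonal to every $b^i$ with $i\in\mathcal U$, with the sign such that $\langle b^o,c\rangle\ge0$. For the increment $\Delta u_j=c_jv$, firm nonexpansiveness gives

$$\|\Delta\bar x^i\|^2\le\sum_{h\le N}a_{i,h}\langle\Delta\bar x^i,\Delta\bar x^h\rangle+\langle b^i,c\rangle\,\langle\Pi\Delta\bar x^i,v\rangle.$$

Assume that $\langle\Pi\Delta\bar x^o,v\rangle<0$. Then the last term is nonpositive for every $i\in\mathcal U\cup\{o\}$, so $\|\Delta\bar x^i\|\le\sum_{h\le N}a_{i,h}\|\Delta\bar x^h\|$ on this set. Its members listen to no other follower, and $Q^k\to0$. Hence $\Delta\bar x^o=0$, a contradiction. This proves (5), which the rule $u\mapsto-\epsilon\sum_jc_ju_j$ violates for every $\epsilon>0$.

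*Sufficiency.* Choose $i_1,\dots,i_m\in\mathcal U$ such that $b^{i_1},\dots,b^{i_m}$ is a basis, and put $i_0:=o$. Write $\mathbb R^d=\mathbb R^{2m+1}\otimes\mathbb R^n$, with observed topics $e_1\otimes\mathbb R^n$. Choose an orthonormal basis $\alpha_0,\dots,\alpha_m,\beta_1,\dots,\beta_m$ of $\mathbb R^{2m+1}$ such that

$$e_1=(\alpha_0+\dots+\alpha_m)/\sqrt{m+1}.$$

We constrain follower $i$ to $V^i\otimes\mathbb R^n$, where:

- $V^o$ is spanned by $\alpha_0,\beta_1,\dots,\beta_m$;
- $V^{i_l}$, for $l\ge1$, is spanned by $\alpha_l+\beta_l$ and the $\beta_{l'}$ with $l'\ne l$;
- every other $V^i$ is spanned by $\beta_1,\dots,\beta_m$.

The followers other than $o$ have no further cost.

For $l=0,\dots,m$, let $p_l:=(m+1)^{-1/2}\sum_jb^{i_l}_ju_j$. For $l\ge1$, let $y^i_l\in\mathbb R^n$ be the $\beta_l$-component of the opinion of follower $i$. Among the followers, only $i_l$ has an $\alpha_l$-component. Hence the equations (1) for $i\ne o$ decouple over $l$, and they read

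$$y_l^i=\sum_{h\le N}a_{i,h}y^h_l\quad(i\ne i_l),\qquad(2-a_{i,i})\,y_l^i=\sum_{h\le N}a_{i,h}y_l^h+p_l\quad(i=i_l).$$

Regard $y_l:=y^o_l$ as given, and divide the last equation by $2-a_{i,i}\ge1$. The coefficient matrix on the right is then nonnegative and dominated by a principal submatrix of $Q$. So the system is solved by its Neumann series, and

$$\sum_{h\le N}a_{o,h}y_l^h=\mu_lp_l+\omega_ly_l$$

with scalars $\omega_l\ge0$ and $\mu_l>0$. The strict inequality holds because a shortest chain from $o$ to $i_l$ does not return to $o$.

Let $y_0$ be the $\alpha_0$-component of the opinion of $o$. Put $\mu_0:=1$, $\omega_0:=a_{o,o}$ and $v_l:=\mu_lp_l$. In the coordinates $y=(y_0,\dots,y_m)$ of $V^o\otimes\mathbb R^n$, equation (1) for $o$ becomes

$$g\in\partial f^o(y),\qquad g_l:=v_l-(1-\omega_l)y_l.$$

By (4), the linear map $u\mapsto v:=(v_1,\dots,v_m)$ is invertible, and $v_0=\sum_{l\ge1}\lambda_lv_l$ for some scalars $\lambda_l$. Given a rule $T$, prescribe

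$$y_0:=\sqrt{m+1}\;T(u),\qquad y_l:=\tfrac12v_l-\lambda_ly_0\quad(l\ge1).$$

Then $\sum_{l\ge0}\langle v_l,\Delta y_l\rangle=\frac12\langle v,\Delta v\rangle$. With $F:=\frac14\|v\|^2-\frac12\sum_{l\ge0}(1-\omega_l)\|y_l\|^2$, we obtain

$$\Delta F-\langle g,\Delta y\rangle=\tfrac14\|\Delta v\|^2-\tfrac12\sum_{l\ge0}(1-\omega_l)\|\Delta y_l\|^2\ge\tfrac14\|\Delta v\|^2-\tfrac12\|\Delta y\|^2.$$

Moreover, $\|\Delta y\|\le(\frac12+C_P\|\ell\|)\|\Delta v\|$, where $C_P$ depends only on the network. For small $\ell$, the right-hand side above is therefore nonnegative, uniformly in $n$. Lemma 2 provides $f^o$ on $V^o\otimes\mathbb R^n$, and we extend it by $+\infty$.

The prescribed opinions solve (1), so they form the unique equilibrium. Finally, $\Pi\bar x^o=y_0/\sqrt{m+1}=T(u)$. ■

### Proof of Theorem 2

Write $D=D(\ell)$. Put $w_j:=\ell_j^{2/3}/D$, and choose $K\ge2$ with $c_K^2\ge D^{3/2}$. Split $\mathbb R^{(m+1)n}$ into the observed block and $m$ unobserved blocks of dimension $n$.

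Attach a directed line of $K$ followers to each leader $j$. By Lemma 3, its last member can be made to hold $c_Ku_j$ in the $j$th unobserved block and zero elsewhere. Add one more line of $K$ followers, ending at $o$. Its first member listens to the ends of the other lines with weights $w_j$, and so receives

$$v=c_K\,[0;w_1u_1;\dots;w_mu_m].$$

If $T$ has sensitivities $\ell$, the Cauchy–Schwarz inequality gives

$$\|\Delta T\|\le\Big(\sum_j\ell_j^2/w_j^2\Big)^{1/2}\frac{\|\Delta v\|}{c_K}=\frac{D^{3/2}}{c_K}\|\Delta v\|.$$

Thus $S(v):=[T(u);0]/c_K$ is nonexpansive. Lemma 3 gives costs on the last line for which $\bar x^o(u)=[T(u);0]$. The network depends only on $\ell$. ■

### Proof of Proposition 2

Let $X^i(c):=[\bar x^i(u^1(c));\dots;\bar x^i(u^K(c))]$. For a follower $i$, equation (1) shows that $X^i$ is the image of $\sum_ha_{i,h}X^h$ under a nonexpansive map. By (G1) and the sublinearity of the supremum,

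$$\operatorname{gw}(X^i)\le\operatorname{gw}\Big(\sum_ha_{i,h}X^h\Big)\le\sum_ha_{i,h}\operatorname{gw}(X^h).$$

Apply Lemma 1, and use $\operatorname{gw}(Y)\le\operatorname{gw}(X^o)$ and $\operatorname{gw}(X^{N+j})=\operatorname{gw}(U_j)$. ■

### Proof of Theorem 3

Put $t_j:=\ell_j^{2/3}$ and $D:=\sum_jt_j$. For a large parameter $\Lambda$, let $q_j:=\lceil e^{\Lambda t_j}\rceil$ and $n:=\prod_jq_j$. Consider the $n$ profiles with

$$u_j\in\{e_1,\dots,e_{q_j}\}/\sqrt{2t_j}\qquad\text{for all }j.$$

For two such profiles, $\varrho(u,u')=\sum_{j:\,u_j\ne u'_j}t_j$.

We use the Gilbert–Varshamov packing argument. Let $\mathcal C$ be a maximal set of these profiles with mutual $\varrho$-distances at least $2D/3$. An open ball of radius $2D/3$ about one of the profiles contains at most $2^me^{2\Lambda D/3}$ of them. Hence $|\mathcal C|\ge2^{-m}e^{\Lambda D/3}$.

Assign distinct coordinate vectors $e_c\in\mathbb R^n$ to the elements of $\mathcal C$, and define on all of $(\mathbb R^n)^m$

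$$T(u):=\sum_{c\in\mathcal C}\big(D/3-\varrho(u,c)\big)_+\,e_c.$$

At most one term is nonzero at each $u$. If different terms $c,c'$ are nonzero at $u,u'$, then

$$\|T(u)-T(u')\|\le2D/3-\varrho(u,c)-\varrho(u',c')\le\varrho(u,u').\tag{9}$$

In the other cases, the bound is immediate. So $T$ has sensitivities $\ell$.

Take $K=1$ and $u^1(c)=c$ in Proposition 2. As $\Lambda\to\infty$, (G2) gives

$$\operatorname{gw}(U_j)\le\frac{\gamma_{q_j}}{\sqrt{2t_j}}=(1+o(1))\sqrt\Lambda,\qquad\operatorname{gw}(Y)=\frac D3\gamma_{|\mathcal C|}\ge(1-o(1))\sqrt{\frac{2D^3}{27}}\,\sqrt\Lambda.$$

Since $2D^3>27$, the width inequality fails for large $\Lambda$. ■

### Proof of Theorem 4

Part (i) follows from Theorem 2.

For (ii), let $\mathcal C\subseteq\{0,1\}^m$ be a maximal set with mutual Hamming distances at least $m/4$. Hoeffding's inequality gives $|\mathcal C|\ge e^{m/8}$. List all sign patterns on $\mathcal C$ as $\sigma^1,\dots,\sigma^K$, where $K=2^{|\mathcal C|}$. Put $u^k(c):=c+2k\mathbf 1$ and

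$$T(u):=\frac\lambda2\Big(\sum_ju_j+\sum_{k=1}^K\sum_{c\in\mathcal C}\sigma^k_c\,\big(m/8-\|u-u^k(c)\|_1\big)_+\Big).$$

The centers $u^k(c)$ are at mutual $\|\cdot\|_1$-distances at least $m/4$. As in (9), the double sum is $1$-Lipschitz for this norm. Hence $T$ is nondecreasing in every argument and has sensitivities $\lambda\mathbf 1$.

In Proposition 2, each $U_j$ takes at most two values, at distance $\sqrt K$. Thus $\operatorname{gw}(U_j)\le\sqrt{K/2\pi}$. Up to a translation that does not depend on $c$,

$$Y(c)=\frac\lambda2\|c\|_1\mathbf 1+\frac{\lambda m}{16}\,[\sigma_c^1;\dots;\sigma_c^K].$$

The sign vectors are orthogonal to each other and to $\mathbf 1$. Projecting orthogonally to $\mathbf 1$ and using (G1) and (G2), we get

$$\operatorname{gw}(Y)\ge\frac{\lambda m}{16}\sqrt K\;c_0\sqrt{m/8}.$$

The width inequality therefore forces $\lambda\le Cm^{-3/2}$, with $C:=32/(c_0\sqrt\pi)$. ■

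### Proof of Proposition 3

We give each agent a quadratic energy, and show that these energies nearly satisfy the hypothesis of Lemma 1. The energies live on a random sample of a high-dimensional torus. The sample is dense enough to inherit an inequality proved by Fourier series. It is also sparse enough to carry a rule that changes at nearly the full rate allowed by $\ell$. Sampled geometric graphs play a similar role in the integrality gaps of Feige and Schechtman [15].

*Step 1: One noise for each agent.* By continuity, we may assume that $\nu$ is rational. Fix $\epsilon,\delta\in(0,1)$, and put $r_j:=\nu_j/\ell_j$, so that $\ell_1r_1+\ell_2r_2=1$. For every agent $i$, leaders included, define

$$z^i_j:=\frac{w^i_j+\epsilon}{w_j+\epsilon},\qquad G_i:=G(z^i),\qquad y^i_j:=\frac{r_j^2\,G_i}{z^i_j},$$

with $G$ as in Lemma 5. Then

$$z^i=\sum_ha_{i,h}z^h,\qquad z^o=\mathbf 1,\qquad\prod_j(y_j^i)^{\nu_j}=\prod_jr_j^{2\nu_j}.\tag{10}$$

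Let $k\to\infty$ through integers for which $k_j:=\nu_jk$ are integers. Constants below may depend on the network, $\ell$, $\nu$, $\epsilon$ and $\delta$, but not on $k$.

Let $\mathbb T:=(\mathbb R/2\pi L\mathbb Z)^k$, with coordinates split into blocks of sizes $k_1$ and $k_2$. Map each coordinate $t$ to $L(\cos(t/L),\sin(t/L))$. Block $j$ of $\theta\in\mathbb T$ then gives a vector $u_j(\theta)\in\mathbb R^{2k_j}\subset\mathbb R^n$, where $n:=2k$.

Let $\varrho_0$ be the metric on $\mathbb T$ that adds the flat distances of the two blocks with weights $\ell_j$. We fix $L$, independently of $k$, so that

$$\varrho(u(\theta),u(\theta'))\ge(1-\delta)\min\{\varrho_0(\theta,\theta'),1\}.\tag{11}$$

This is possible. A chord is at least $2/\pi$ times the shorter arc, which settles the case $\varrho_0\ge\pi/2$. Otherwise all arcs are at most $\pi/(2\min_j\ell_j)$, and for large $L$ each chord is at least $1-\delta$ times its arc.

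Let $\zeta^i\in\mathbb R^k$ have independent centered Gaussian coordinates, of variance $y^i_j/k_j$ in block $j$. Let $\varphi_i$ be the density of $\zeta^i$ modulo $2\pi L$ with respect to the uniform probability measure $\mu$. For probability measures $\alpha,\alpha'$ on $\mathbb T$ and a pair $\mathbf p=(p,p')$ of bounded Borel maps from $\mathbb T$ to a Euclidean space, define

$$\mathcal E_i(\mathbf p):=\frac1{G_i}\iint\varphi_i(\theta-\theta')\,\|p(\theta)-p'(\theta')\|^2\,d\alpha(\theta)\,d\alpha'(\theta').$$

Given one pair $\mathbf p^h$ for each agent, the *defect* at follower $i$ is

$$\mathcal D_i:=\mathcal E_i\Big(\sum_ha_{i,h}\mathbf p^h\Big)-\sum_ha_{i,h}\,\mathcal E_h(\mathbf p^h).$$

*Step 2: For $\alpha=\alpha'=\mu$, all defects are nonpositive.* The Fourier coefficient of $\varphi_i$ at the frequency $\xi=(\xi_1,\xi_2)\in L^{-1}\mathbb Z^k$ is

$$\exp\Big(-\sum_j\frac{y_j^i\|\xi_j\|^2}{2k_j}\Big)=e^{-x(z^i)},$$

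where $x$ is the function in Lemma 5 with $\kappa_j=r_j^2\|\xi_j\|^2/(2k_j)$. Let $R_\pm^\xi$ be the corresponding concave functions. Parseval's identity gives

$$\mathcal E_i(\mathbf p)=\frac12\sum_{\xi\ne0}\frac{\|\hat p(\xi)+\hat p'(\xi)\|^2}{R^\xi_-(z^i)}+\frac12\sum_\xi\frac{\|\hat p(\xi)-\hat p'(\xi)\|^2}{R^\xi_+(z^i)}.$$

For any positive concave $R$ and vectors $v_h$, equation (10) and the Cauchy–Schwarz inequality give

$$\frac{\|\sum_ha_{i,h}v_h\|^2}{R(z^i)}\le\frac{\|\sum_ha_{i,h}v_h\|^2}{\sum_ha_{i,h}R(z^h)}\le\sum_ha_{i,h}\frac{\|v_h\|^2}{R(z^h)}.$$

Applying this to each term yields $\mathcal D_i\le0$.

*Step 3: The defects remain small on a sample.* Put

$$v_k:=(2\pi L)^{-k}\prod_j\Big(\frac{2\pi e\,r_j^2}{k_j}\Big)^{k_j/2},\qquad S:=\lceil e^{\delta k}/v_k\rceil.$$

Then $v_k\to0$ and $\log S=O(k\log k)$.

By the last identity in (10), the Lebesgue density of $\zeta^i$, multiplied by $(2\pi L)^k$, equals $v_k^{-1}e^{(k-\chi)/2}$. Here $\chi$ is the sum of the squared standardized coordinates. The factor $v_k^{-1}$ is the same for all agents, so one sample size serves all of them.

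Split $\varphi_i=\varphi_i'+\varphi_i''$, where $\varphi_i'$ is the contribution of the event

$$\chi\ge(1-\delta)k,\qquad\zeta^i\in(-\pi L,\pi L)^k.$$

Then $0\le\varphi'_i\le e^{\delta k/2}/v_k$ and $\int\varphi'_i\,d\mu\le1$. Hence $\|\varphi_i'\|_{L^2}^2/S\le e^{-\delta k/2}$. By the chi-square and Gaussian tail bounds, $\|\varphi''_i\|_{L^1}$ is also exponentially small in $k$.

From now on, $\alpha$ and $\alpha'$ are the empirical measures of independent uniform points $\theta_1,\dots,\theta_S$ and $\theta_1',\dots,\theta_S'$. Let $Z_i\ge0$ be the supremum of $\mathcal D_i$ over scalar pairs $\mathbf p^h$ with values in $[-1,1]$.

For scalar pairs, let $p(\theta)\in[-1,1]^{N+2}$ collect the values $p^h(\theta)$, and likewise $p'(\theta')$. The integrand of $\mathcal D_i$ is bilinear in $(1,p,pp^\top)$ and $(1,p',p'p'^\top)$. Its matrix is $\sum_h\varphi_h(\theta-\theta')M_h$, with matrices $M_h$ that do not depend on $k$. Lemma 4 and Step 2 therefore give

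$$\mathbb EZ_i=O(e^{-ck})\qquad\text{for some }c>0.\tag{12}$$

Now let the pairs take values in a ball of radius $A$ about $0$, in a Euclidean space of any dimension. Their defect is the mean, over a standard Gaussian vector $g$, of the defect of the scalar pairs $\langle g,\mathbf p^h\rangle$. Only $2S(N+2)$ values of these scalar functions are involved. By quadratic homogeneity and (G2),

$$\mathcal D_i\le C'A^2(\log S)\,Z_i,\tag{13}$$

where $C'$ does not depend on that dimension.

*Step 4: The rule.* Define

$$T(u):=\Big(\min_{s\le S}\varrho(u,u(\theta_s))\Big)e_1.$$

It has sensitivities $\ell$. By universality, it is a response for some costs, which may depend on the sample.

Let both members of $\mathbf q^i$ be the map $\theta\mapsto\bar x^i(u(\theta))-\bar x^i(u(0))$. By (2), its values have norm at most $2L\sqrt k$. Nonexpansiveness in (1), followed by (13), gives for every follower

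$$\mathcal E_i(\mathbf q^i)\le\mathcal E_i\Big(\sum_ha_{i,h}\mathbf q^h\Big)\le\sum_ha_{i,h}\mathcal E_h(\mathbf q^h)+\eta,$$

where $\eta:=4C'L^2k(\log S)\sum_{h\le N}Z_h$. By (12), $\mathbb E\eta\to0$.

We have $G_o=1$, $T=\Pi\bar x^o$ and $T(u(\theta_s))=0$. Hence Lemma 1 yields

$$\frac1{S^2}\sum_{s,t}\varphi_o(\theta_s-\theta'_t)\,\|T(u(\theta_t'))\|^2\le\sum_jw_j\,\mathcal E_{N+j}(\mathbf q^{N+j})+\tau\eta.\tag{14}$$

The costs no longer appear in (14), and both sides are measurable functions of the sample.

*Step 5: Expectations.* Chords are no longer than arcs, so

$$\mathbb E\,\mathcal E_{N+j}(\mathbf q^{N+j})\le\frac{y_j^{N+j}}{G_{N+j}}=r_j^2\,\frac{w_j+\epsilon}{1+\epsilon}.$$

The left-hand side of (14) has the same mean as $\|T(u(\theta'))\|^2$, where $\theta'=\theta_1-\zeta^o$ and $\zeta^o$ is independent of $\theta_1,\dots,\theta_S$. By the law of large numbers, $\varrho_0(\theta',\theta_1)\to\ell_1r_1+\ell_2r_2=1$ in probability.

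It remains to check that no other sample point is much closer to $\theta'$. The unit ball of $\mathbb R^q$ has volume $\Omega_q\le(2\pi e/q)^{q/2}$, and $\binom k{k_1}\ge(k+1)^{-1}\prod_j\nu_j^{-k_j}$. A $\varrho_0$-ball of radius $\beta$ thus has $\mu$-measure at most

$$(2\pi L)^{-k}\,\beta^k\binom k{k_1}^{-1}\prod_j\Omega_{k_j}\ell_j^{-k_j}\le(k+1)\,\beta^k\,v_k.$$

Take $\beta=e^{-2\delta}$. The probability that one of $\theta_2,\dots,\theta_S$ lies within $\varrho_0$-distance $\beta$ of $\theta'$ is at most $(k+1)e^{-\delta k}$, which tends to $0$.

By (11), taking expectations in (14) and letting $k\to\infty$ gives

$$(1-\delta)^2e^{-4\delta}\le\sum_jw_j\,r_j^2\,\frac{w_j+\epsilon}{1+\epsilon}.$$

Letting $\delta,\epsilon\to0$ proves (6). ■

### Proof of Theorem 5

Existence follows from Theorem 2. Conversely, take an $\ell$-universal network and put $s_j:=w_j/\ell_j$. By (3), $s_j\ge1$. We also have $\ell_1s_1+\ell_2s_2=1$, and we may assume that $s_1\le s_2$. Hölder's inequality gives, for all $t_1,t_2>0$,

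$$D(\ell)^{3/2}\le(\ell_1t_1+\ell_2t_2)\,(t_1^{-2}+t_2^{-2})^{1/2}.\tag{15}$$

In particular, $D(\ell)\le1$ whenever $\Sigma:=s_1^{-2}+s_2^{-2}\le1$. We distinguish three cases.

If $s_2^2\le2s_1^2$, then $\nu_j:=s_j^{-2}/\Sigma$ is admissible in (6), which gives $\Sigma\le1$.

If $s_2^2>2s_1^2$ and $s_1^2\ge3/2$, then $\Sigma\le1$ directly.

In the remaining case, $1\le s_1<\sqrt{3/2}$. Inequality (6) with $\nu=(\frac23,\frac13)$ gives $4s_1^2+s_2^2\ge9$. Hence, by concavity in $s_1$,

$$1\ge\ell_1s_1+\ell_2\sqrt{9-4s_1^2}\ge\min\big\{\ell_1+\sqrt5\,\ell_2,\ \sqrt{3/2}\,\ell_1+\sqrt3\,\ell_2\big\}.$$

The second entry is the smaller one, because

$$\ell_2/\ell_1\ge\tfrac12>\frac{\sqrt{3/2}-1}{\sqrt5-\sqrt3}.$$

By (15) with $t=(\sqrt{3/2},\sqrt3)$, that entry is at least $D(\ell)^{3/2}$. So $D(\ell)\le1$ in all cases. ■

## VIII. APPLICATIONS

### A. Opinion formation under competing sources

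Suppose that the followers form a strongly connected graph and that there is one leader. By Theorem 1, a follower who is the only one to listen to the leader always responds monotonically. As soon as a second follower listens to the leader, any chosen follower can be given any response with small enough Lipschitz constant. This includes a response that moves against the leader on every observed topic, although all agents are conformists.

With several leaders, what matters is that different followers weight them differently. On a complete graph with uniform weights, all vectors $b^i$ coincide, so (4) fails for every $m\ge2$.

The two-thirds law is a price for interaction among the sources. Indeed, every separable rule $\sum_jT_j(u_j)$ with $\sum_j\ell_j<1$ is a response of some network. To see this, use Lemma 3 twice behind each leader, into an unobserved block and back, and average with weights proportional to $\ell_j$. The rule used in Proposition 3 is only a minimum of separable functions. Yet, for two equally weighted sources, it lowers the threshold for universality from $1/2$ to $2^{-3/2}\approx0.354$.

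### B. Interconnections of nonexpansive mappings

The proofs of Propositions 2 and 3 use only the nonexpansiveness of the mappings in (1). The negative parts of Theorems 3–5 therefore hold when arbitrary Euclidean nonexpansive mappings are interconnected as in (1), with or without feedback.

Such an architecture certifies its sensitivity to each input by the triangle inequality. For one input, this certificate costs nothing in approximation power [8]. For $m$ inputs with equal sensitivities, it costs a factor of order $\sqrt m$ in the worst case, at any width and depth.

## IX. CONCLUSION AND OUTLOOK

With convex costs and unobserved topics, a rank condition determines whether a follower can respond arbitrarily to the leaders at small gain. The sensitivities that a network can realize universally are governed by $\sum_j\ell_j^{2/3}$. The threshold lies between $1$ and $3/\sqrt[3]2$ in general, and it equals $1$ for two leaders whose sensitivities are within a factor $2$.

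We have not determined the exact threshold for three or more leaders, or for two leaders outside that range. The concavity in Lemma 5 fails when one weight $\nu_j$ is small, so a better network than that of Theorem 2 may exist in those regimes. It is also open whether one rule on finitely many topics defeats all networks throughout the range of Theorem 5, and how the thresholds change when the number of unobserved topics is bounded.
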